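# The Complexity of Minimizing an Expected Residual Function from Exact Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $SC^1$ property of the Fischer-Burmeister expected residual function leads to superlinear convergence of the SQP method when expectations can be computed. We study how much faster any method can be if it may request the exact expectation of any integrand of at most quadratic growth. We consider stochastic linear complementarity problems of fixed dimension $n\ge2$, with second moments bounded by a fixed $\Lambda\ge n+2$ and with an expected residual that is strongly convex with a fixed modulus $\mu\le 1/2$. For accuracy $e^{-L}$, the optimal number of expectations is of order $L/\ln L$ for deterministic methods. For randomized methods it lies between constant multiples of $\sqrt L$ and $\sqrt{L\ln L}$. The lower bounds already hold for a fixed symmetric positive definite $2\times2$ matrix and a bounded random vector. No method that uses a bounded number of expectations per iteration has R-order greater than one on all of these problems.

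**Keywords:** Stochastic complementarity problems; Expected residual function; $SC^1$ property; SQP method; Lower complexity bounds

## 1 Introduction

Let $\omega=(M,q)$ be a random element of $\Omega=\Re^{n\times n}\times\Re^n$ with distribution $\rho$. The stochastic linear complementarity problem (SLCP) asks for an $x\in\Re^n$ with

$$x\ge0,\quad F(x,\omega):=Mx+q\ge0,\quad x^TF(x,\omega)=0.\tag{1}$$

Usually no $x$ satisfies (1) for all $\omega$. Chen and Fukushima [3] therefore introduced the expected residual minimization (ERM) problem, which was studied further in [4]. For the Fischer-Burmeister function $\phi_{\rm FB}(a,b)=\sqrt{a^2+b^2}-a-b$, it reads

$$\min_{x\in\Re^n_+}\ G_{\rm FB}(x):=E\sum_{i=1}^n\psi(x_i,F_i(x,\omega)),\qquad \psi:=\phi_{\rm FB}^2.\tag{2}$$

Ling, Qi, Zhou and Caccetta [10], using a result of [13], proved that $G_{\rm FB}$ is an $SC^1$ function when $M$ and $q$ have finite second moments. They noted that superlinear convergence of the SQP method can then be obtained as in [12], provided that the required expectations can be computed. One would like to replace "superlinear" by "quadratic". Integration need not preserve strong semismoothness [14], but this obstructs only one proof for one method. A user who can compute expectations could also compute moments, probabilities or smoothed residuals, and might design a much faster method.

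The purpose of this paper is to bound the speed of all such methods. A *query* is a Borel function $f:\Omega\to\Re$ for which $f/(1+\|M\|_F^2+\|q\|^2)$ is bounded. Its *answer* is the exact real number $Ef$. A *method* has access to $\rho$ only through queries. It chooses each query, and finally its output, by measurable rules defined for all sequences of earlier answers. A *randomized* method may also use an independent random seed. All other computation is free.

Write $L=\ln(1/\varepsilon)$. Under the moment and strong convexity assumptions of Section 2, and with the dimension fixed, we prove the following bounds on the worst-case number of queries needed to find the solution of (2) within distance $\varepsilon$.

| Methods | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $(1-o(1))L/\ln L$ (Theorem 1) | $O(L/\ln L)$ (Theorem 3) |
| Randomized | $\Omega(\sqrt L)$ (Theorem 2) | $O(\sqrt{L\ln L})$ (Theorem 4) |

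Quadratic convergence would correspond to $O(\ln L)$ queries. The deterministic upper bound is attained by a safeguarded SQP method, which is thus optimal up to a constant factor. Randomized methods can be much faster. Even so, every method has a fixed problem on which its error after $N$ queries exceeds $\exp(-300N^2)$ for all large $N$ (Corollary 1).

Our queries are adaptive linear information in the sense of [18]. The closest lower bound that we know is due to Sikorski [16], who showed that bisection is optimal for zero finding with such information. His class consists of smooth functions without derivative bounds, and Theorem 3 shows that his conclusion fails for (2). Gross and Johnson [7] studied the search for a zero of a convex function from function values only. The lower bound of [2] for strongly convex functions concerns derivative oracles and depends on $\varepsilon$ through $\ln L$. Statistical query bounds for stochastic optimization [6] allow general integrands but rely on errors in the answers. We know of no earlier lower bound for (2) with exact answers.

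We shall need two background facts. First, $\psi$ is continuously differentiable, positively homogeneous of degree two, and smooth away from the origin. Hence $\nabla\psi$ is Lipschitz continuous and, for $z\ne0$,

$$\nabla^2\psi(z)z=\nabla\psi(z),\qquad\|\nabla^2\psi(z)\|\le C,\qquad\|\nabla^3\psi(z)\|\le C/\|z\|.\tag{3}$$

The second fact is used only for Theorem 4.

**Proposition 1** *[9, Lemma 3.3] There are an absolute constant $C_0\ge1$ and a randomized procedure with the following property. The procedure makes $O(\ln\ln Q)$ adaptive linear measurements of a vector $z\in\Re^Q$. If $z_j\neq0$ and $|z_j|\ge C_0(\sum_{i\ne j}z_i^2)^{1/2}$, then it returns $j$ with probability at least $1/2$.*

Throughout, $t_+=\max\{t,0\}$ and $\delta_t$ is the unit mass at $t$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\rho$, $\varepsilon$, the number of queries or the method.

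## 2 Lower Bounds for the Minimization of $G_{\rm FB}$

We fix $n\ge2$, $\Lambda\ge n+2$ and $0<\mu\le1/2$, and consider the problems that satisfy two assumptions.

**(A1)** $E(\|M\|_F^2+\|q\|^2)\le\Lambda$.

**(A2)** $G_{\rm FB}$ is strongly convex on $\Re^n_+$ with modulus $\mu$.

**Remark 1.** Assumption (A1) is a quantitative form of the condition under which [10, Corollary 1] gives the $SC^1$ property. Under (A2), problem (2) has a unique solution $x^*$. The lower bounds are therefore not caused by local minima or by singular Hessians.

Both lower bounds use the same family. Let $d\in(0,1/2)$ be small, and let $\pi$ be a probability measure on $[0,1]$. For $n=2$, define SLCP$(\pi)$ by

$$M=\begin{pmatrix}1&-d\\-d&1\end{pmatrix},\qquad q=\begin{pmatrix}-\zeta\\ d\,\xi\end{pmatrix}.\tag{4}$$

Here $\xi$ has distribution $\pi$, and $\zeta$ is independent of $\xi$ and uniform on $\{0,1\}$. For $n>2$ we add the components $F_i(x,\omega)=x_i$, $i\ge3$. Put

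$$h(s)=E\psi(s,s-\zeta),\qquad p(s)=-\frac{h'(s)}{8d^2},\qquad g_\pi(s)=\int(s-\xi)_+\,d\pi(\xi)-p(s).$$

**Lemma 1** *For every sufficiently small $d$, all the problems SLCP$(\pi)$ satisfy (A1) and (A2). Moreover, there is an interval $J=[\underline s,\bar s]\subset(0,1)$ of positive length, independent of $\pi$, such that*

*(i) $p$ is smooth on $J$, $p'<0$ on $J$, and $p(\bar s)=0$;*

*(ii) if $s\in J$ and $g_\pi(s)=0$, then $x^*=(s,0,\dots,0)$.*

**Proof.** Assumption (A1) is immediate. For $(a,b)\ne0$, put $u=(a+b)/2$ and $v=(a-b)^2/4$. Then

$$\psi(a,b)=6u^2+2v-4\sqrt2\,u\sqrt{u^2+v}.$$

The second derivative of $\psi$ in the direction $(1,1)$ is therefore

$$12-4\sqrt2\,\frac{2u^3+3uv}{(u^2+v)^{3/2}}\ \ge\ 12-8\sqrt2\ >\ \frac23.\tag{5}$$

For each $\omega$, the function $\psi(x_1,F_1)+\psi(x_2,F_2)$ is continuously differentiable on $\Re^2$ and smooth except at two points at most. By (3) and (5), its Hessian is at least $(2/3-Cd)I$ elsewhere. Each additional component contributes $(6-4\sqrt2)x_i^2$ on $\Re_+$. This proves (A2) for small $d$.

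By (5), $h''>2/3$ on $(0,\infty)$. Since $h'(0)=-6$ and $h'(1)=6-4\sqrt2>0$, the function $h'$ has a zero $\bar s\in(0,1)$. This gives (i).

The difference $\partial_a\psi-\partial_b\psi=2\phi_{\rm FB}(a,b)(a-b)/\sqrt{a^2+b^2}$ vanishes at $(\bar s,\bar s)$ and is positive at $(\bar s,\bar s-1)$. Together with $h'(\bar s)=0$, this yields

$$E\,\partial_b\psi(\bar s,\bar s-\zeta)<0.\tag{6}$$

At $x=(s,0,\dots,0)$, direct differentiation gives

$$\partial_1G_{\rm FB}=8d^2g_\pi(s),\qquad \partial_2G_{\rm FB}=-d\,E\,\partial_b\psi(s,s-\zeta)-12d\,E(s-\xi)_+,$$

and the other partial derivatives vanish. If $g_\pi(s)=0$, then $E(s-\xi)_+=p(s)$. In that case $\partial_2G_{\rm FB}$ equals a continuous function of $s$ that does not depend on $\pi$. By (6), this function is positive on some interval $J=[\underline s,\bar s]$. The optimality conditions for (2) now give (ii). ∎

We fix $d$ and $J$ from now on. On this family, the answer to any query has the form $\int f\,d\pi$, where $f$ is a bounded Borel function on $[0,1]$.

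**Theorem 1** *Let $\gamma>1$ and let $N$ be sufficiently large, depending on $\gamma$. For every deterministic method with $N$ queries, there is a finitely supported $\pi$ such that the output $\hat x$ on SLCP$(\pi)$ satisfies*

$$\|\hat x-x^*\|>N^{-\gamma N}.$$

**Proof.** Choose $\alpha\in(0,1)$ with $1/(1-\alpha)<\gamma$. Put $a=-p'(\bar s)>0$ and $\beta=10^{-1/\alpha}/2$. Let $\eta>0$ be sufficiently small in terms of $a$ and $\beta$. Choose an interval $J'\subset J$ with right end $\bar s$ on which $|p'+a|\le\eta$ and $p(t)/t\le\eta$. Constants in this proof may depend on $\alpha$.

Let $S_0\subset J'$ be a grid of $Q$ points with spacing $\Delta_0=|J'|/Q$. For nonempty $S\subset S_0$, define

$$\Phi(S)=|S|\,(1+\operatorname{diam}S/\Delta_0)^{-\alpha}.$$

We take $Q=\lceil(20(N/c_1)^N)^{1/(1-\alpha)}\rceil$, where the constant $c_1\in(0,1]$ is determined below.

We construct the answers inductively. After $k$ answers, there will be a set $S_k\subset S_0$ with $\Phi(S_k)\ge(c_1/N)^kQ^{1-\alpha}\ge20$. For each $t\in S_k$, there will be a finitely supported probability measure $\pi_t$ that produces these answers and satisfies

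$$g_{\pi_t}(t)=0,\qquad\pi_t(\{t\})\ge(1-\eta)(1-\eta/N)^k\ge1-2\eta.\tag{7}$$

For $k=0$, take $\pi_t=(p(t)/t)\delta_0+(1-p(t)/t)\delta_t$.

Suppose that $k<N$ answers have been given, and write $g_t=g_{\pi_t}$. Since $g_t'(x)=\pi_t([0,x))-p'(x)$ almost everywhere, (7) implies

$$|g_t(x)-a(x-t)-(x-t)_+|\le3\eta|x-t|,\qquad x\in J'.\tag{8}$$

Let $S$ maximize $\Phi$ among the nonempty subsets of $S_k$. Then $|S|\ge20$. Put $t_-=\min S$, $t_+=\max S$ and $\Delta=t_+-t_-$. Split $S$ into five consecutive blocks $B_1,\dots,B_5$, each with at least $|S|/10$ points. As $\Phi(B_i)\le\Phi(S)$ and $\operatorname{diam}B_i\ge\Delta_0$, each block has diameter at least $\beta\Delta$.

Let $f$ be the next query. Put $y_t=\int f\,d\pi_t$ and $Y=\max_Sy_t-\min_Sy_t$. For $s\in S$, the set

$$I_s=\Big\{\int f\,d\pi:\ \pi\in\operatorname{conv}\{\pi_t:t\in S\},\ g_\pi(s)=0\Big\}$$

is an interval containing $y_s$. We claim that

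$$Y\le C(|I_s|+|I_{s'}|)\qquad\text{for all }s\in B_2,\ s'\in B_4.\tag{9}$$

By (8), we have $g_{t_-}(s)\ge c\Delta$, $g_{t_+}(s)\le-c\Delta$, and $|g_t(s)|\le C\Delta$ for all $t\in S$. Choose $A\in\Re$ so that $z_t:=y_t-y_s-Ag_t(s)$ takes the same value at $t_-$ and $t_+$. Whenever a convex combination of the numbers $g_t(s)$ vanishes, the same combination of the $z_t$ has absolute value at most $|I_s|$. Combining $t_-$ with $t_+$ gives $|z_{t_\pm}|\le|I_s|$. Any other $t$ can be combined in this way with $t_-$ or $t_+$, with weight at least $c$ on $t$. Thus

$$|y_t-y_s-Ag_t(s)|\le C|I_s|,\qquad t\in S.\tag{10}$$

The same holds for $s'$ with some $A'$. Put $P_t=(g_t(s),g_t(s'))$. Subtracting the two estimates shows that the inner product of $(A,-A')$ with $P_t$ varies over $S$ by at most $C(|I_s|+|I_{s'}|)$. By (8), up to errors of at most $6\eta\Delta$ in each entry,

$$P_{t_-}-P_s=(s-t_-)(a+1,a+1),\qquad P_{s'}-P_s=-(s'-s)(a,a+1).$$

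These two vectors have length at most $C\Delta$. For small $\eta$, their determinant has absolute value at least $\beta^2\Delta^2/2$. Hence $|A|\le C(|I_s|+|I_{s'}|)/\Delta$, and (10) proves (9).

By (9), in one of the blocks $B_2$, $B_4$ every point $s$ satisfies $|I_s|\ge cY$. For these points, the intervals

$$(1-\eta/N)y_s+(\eta/N)I_s$$

have length at least $c\eta Y/N$, and they lie in a common interval of length $Y$. Some number $y$ therefore belongs to at least $c_1|S|/N$ of them, where $c_1$ is independent of $N$ and $Q$. This is also true if $Y=0$.

Give the answer $y$, and let $S_{k+1}$ consist of the corresponding points $s$. For each of them, replace $\pi_s$ by $(1-\eta/N)\pi_s+(\eta/N)\pi$, where $\pi$ is chosen as in the definition of $I_s$ so that the answer is $y$. The earlier answers are preserved, (7) holds for $k+1$, and $\Phi(S_{k+1})\ge(c_1/N)\Phi(S)$. This completes the induction.

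The set $S_N$ contains two points at distance at least $\Delta_0$, and the method has the same output on the two corresponding problems. By Lemma 1, its error on one of them is at least $|J'|/(2Q)$. This exceeds $N^{-\gamma N}$ for large $N$. ∎

The preceding construction reacts to the queries, so it does not apply to randomized methods. For these we place the solution at the end of a random path in a tree. Trees of nested instances are also used in lower bounds for multi-pass selection [8]. Those bounds count bits, whereas an exact answer may contain arbitrarily many. We use a dimension count instead.

**Theorem 2** *There is a probability distribution $\mathbb P$ on the countably supported probability measures $\pi$ on $[0,1]$ with the following property. If $\pi$ is drawn from $\mathbb P$, then for every $N\ge1$ the output $\hat x$ of any randomized method with $N$ queries on SLCP$(\pi)$ satisfies*

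$$\operatorname{Prob}\{\|\hat x-x^*\|\le\exp(-300N^2)\}\le CN2^{-N}.$$

**Proof.** *Step 1. The distribution.* Fix an interior point $s_\emptyset$ of $J$ with $0<p(s_\emptyset)<s_\emptyset$. Let $\kappa>0$ be a small constant, and put $r_j=\kappa^38^{-j^2}$. For a finite or infinite word $v$ with letters $v_i\in\{-1,1\}$, define

$$s_v=s_\emptyset+\sum_iv_ir_i\in J.$$

Write $|v|$ for the length of $v$. Two words are *incomparable* if neither is a prefix of the other. For finite $v$,

$$|s_w-s_v|\le2r_{|v|+1}\ \text{ if $w$ extends $v$},\qquad|s_w-s_v|\ge r_{|v|}\ \text{ if $w,v$ are incomparable}.\tag{11}$$

We use a countable index set consisting of $0$ and the pairs $i=(v,e)$, where $1\le|v|<\infty$ and $e\in\{-1,0,1\}$. Set

$$\xi_0=0,\quad\sigma_0=j_0=1,\qquad\xi_{(v,e)}=s_v+er_{|v|},\quad\sigma_{(v,e)}=4^{-|v|},\quad j_{(v,e)}=|v|.$$

Then $\sum_ij_i\sigma_i=7$ and $\sum_i\sigma_i^2\le4$. For a real sequence $X=(X_i)$ with $X_i=O(j_i)$, define

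$$\bar\pi=m_0\delta_0+m_1\delta_1+\kappa\sum_ij_i\sigma_i\delta_{\xi_i},\qquad\pi_X=\bar\pi+\kappa^2\sum_i\sigma_iX_i(\delta_{\xi_i}-\delta_1).$$

The numbers $m_0,m_1$ are determined by $g_{\bar\pi}(s_\emptyset)=0$ and $\bar\pi([0,1])=1$. Both have positive limits as $\kappa\to0$. For small $\kappa$, the signed measure $\pi_X$ is therefore a probability measure whenever

$$|X_i|\le j_i/\kappa\quad\text{for all }i.\tag{12}$$

Let $\lambda_t=(\sigma_i(t-\xi_i)_+)_i\in\ell^2$ for $t\in\Re$, and let $b_t=-g_{\bar\pi}(t)/\kappa^2$ for $t\in J$. Then $\|\lambda_t-\lambda_{t'}\|\le2|t-t'|$. On $J$ we have

$$g_{\pi_X}(t)=\kappa^2(\langle\lambda_t,X\rangle-b_t),\qquad\|\lambda_t\|\ge\underline s.$$

The function $g_{\bar\pi}$ has a Lipschitz constant on $J$ that is independent of $\kappa$. Thus $b$ is Lipschitz continuous and, for small $\kappa$, $|b_{s_v}|\le1$ for every word $v$.

Let $\mathbb P_t$ be the law of a sequence of independent standard normal variables conditioned on $\langle\lambda_t,X\rangle=b_t$. Choose an infinite word $w$ uniformly at random, put $s=s_w$, and draw $X$ from $\mathbb P_s$. Given $w$, each $X_i$ is normal with variance at most one and with mean of absolute value at most $1/\underline s$. Hence $X_i=O(j_i)$ almost surely. By a union bound, (12) has probability at least $1/2$ for small $\kappa$.

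Fix such a $\kappa$, and let $\mathbb P$ be the law of $\pi_X$ conditioned on (12). On this event, Lemma 1 gives $x^*=(s,0,\dots,0)$. The conditioning at most doubles probabilities. We may therefore drop it, run the method on the signed measure $\pi_X$, and bound the probability that $\hat x_1$ is close to $s$.

Fix the random seed. A query $f$ reveals exactly the number $\langle u,X\rangle$, where $u_i=\sigma_i(f(\xi_i)-f(1))$. Append the vector $\lambda_{\hat x_1}$ as one more query. Until the last paragraph of the proof, $N$ denotes the total number of queries including this one, and we may assume that $N$ is large.

Orthonormalize the query vectors, replacing any redundant vector by a new direction. We obtain orthonormal $u_1,\dots,u_N$ and answers $y_k=\langle u_k,X\rangle$, where $u_k$ depends only on $y_1,\dots,y_{k-1}$. Put

$$V_k=\operatorname{span}\{u_1,\dots,u_k\},\qquad D_k(t)=\operatorname{dist}(\lambda_t,V_k).$$

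*Step 2. Exposed nodes.* Condition on the prefix $o$ of $w$ of length $N$. A *node* is a word that extends $o$ and has length between $N$ and $12N$. The prefix $w^*$ of $w$ of length $12N$ is uniform on $2^{11N}$ nodes. Call a node $v$ *exposed at time $k$* if

$$D_k(s_v)\le\theta_{|v|},\qquad\theta_j:=4^jr_{j+1}.$$

The set of these nodes depends only on $y_1,\dots,y_{k-1}$. It is empty for $k=0$ and increases with $k$. Since $\theta_{j+1}+2r_{j+1}\le\theta_j$, every node that is a prefix of an exposed node is exposed.

We claim that *at most $N$ pairwise incomparable nodes are exposed at time $N$*. Suppose there are $N+1$. The projections of their vectors $\lambda_{s_v}$ onto $V_N$ are linearly dependent. So there are coefficients $c_v$, not all zero, such that $z=\sum_vc_v\lambda_{s_v}$ satisfies

$$\|z\|\le\sum_v|c_v|\theta_{|v|}\le4^{-N}\sum_v|c_v|4^{-|v|}r_{|v|}.$$

By (11), if $v'\ne v$ are two of these nodes, then $\xi\mapsto(s_{v'}-\xi)_+$ is affine on $[s_v-r_{|v|},s_v+r_{|v|}]$. Hence

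$$z_{(v,-1)}-2z_{(v,0)}+z_{(v,1)}=c_v4^{-|v|}r_{|v|}.$$

It follows that $0<\|z\|\le4(N+1)4^{-N}\|z\|$, a contradiction. The claim is proved.

Let $T$ be the first time at which $w^*$ is exposed, with $T=\infty$ if there is none. Since $\lambda_{\hat x_1}\in V_N$, (11) shows that

$$|\hat x_1-s|\le r_{12N+1}\quad\Longrightarrow\quad T\le N.\tag{13}$$

*Step 3. A short description of $w^*$.* For $k<T$, $k\le N$, let $v^k$ be the shortest node that is a prefix of $w$ and is not exposed at time $k$. Thus $v^0=o$. Suppose that $T\le N$, and put $v^T=w^*$.

For $1\le k\le T$, consider the nodes that extend $v^{k-1}$, are exposed at time $k$, and have no proper extension exposed at that time. List them in lexicographic order, and let $a_k$ be their number. They are pairwise incomparable, and none is a proper extension of $v^k$. So all but at most one are incomparable with $v^k$.

Discard the possible exception from each list. All nodes in lists after the $k$th extend $v^k$, so the remaining nodes of all lists are pairwise incomparable. By Step 2,

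$$\sum_{k=1}^T(a_k-1)_+\le N.\tag{14}$$

We describe $v^k$ by a triple $(n_k,i_k,e_k)$, where $n_k=|v^k|-|v^{k-1}|$. If $n_k=0$, put $i_k=e_k=1$. Otherwise, let $e_k$ be the last letter of $v^k$. Deleting this letter leaves a node that extends $v^{k-1}$ and is exposed at time $k$. This node is a prefix of some member of the full $k$th list, and we let $i_k$ be the position of that member.

We have $\sum n_k\le11N$, and (14) gives $\sum i_k\le2N$. Call any sequence of between $1$ and $N$ triples with $n_k\ge0$, $i_k\ge1$, $e_k=\pm1$ and these two bounds a *code*. The number of codes is at most

$$N\binom{12N}{N}4^N2^N\le N(96e)^N\le N2^{9N}.\tag{15}$$

From a code and $y_1,\dots,y_{k-1}$, the rule above either reconstructs nodes $v^0,\dots,v^k$ or fails. This reconstruction does not use $w$.

*Step 4. The density of the answers.* For $t\in J$ with $D_k(t)>0$, define

$$z_k(t)=\frac{b_t-\sum_{i\le k}y_i\langle u_i,\lambda_t\rangle}{D_k(t)},\qquad\ell_k(t)=\frac{\exp(-z_k(t)^2/2)}{D_k(t)},\qquad H_k(t)=\varphi(y_k)\frac{\ell_k(t)}{\ell_{k-1}(t)},$$

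where $\varphi$ is the standard normal density. For an unconditioned standard normal sequence, $\ell_k(t)$ is a fixed multiple of the density of $\langle\lambda_t,X\rangle$ at $b_t$, given $y_1,\dots,y_k$. By Bayes' formula, $H_k(t)$ is the density of $y_k$ under $\mathbb P_t$, given $y_1,\dots,y_{k-1}$. In particular, it integrates to one in $y_k$. Adaptivity does not affect this, because $u_k$ is fixed once the earlier answers are given.

Let $k<T$, $k\le N$, $t=s_{v^k}$ and $i\le k$. Since $v^k$ is not exposed at time $k$, (11) gives

$$|s-t|\le2\cdot4^{-N}D_i(t),\qquad|D_i(s)/D_i(t)-1|\le4^{1-N}.\tag{16}$$

In particular, $D_k(s)>0$. Let $\mathcal E$ be the event that

$$y_1^2+\dots+y_k^2+z_k(s)^2\le2^N\quad\text{for all }k<T,\ 0\le k\le N.$$

The left side is the squared length of the projection of $X$ onto $V_k+\Re\lambda_s$. Given $w$, orthonormalize $\lambda_s,u_1,\dots,u_N$ in this order. The first coordinate of $X$ is $b_s/\|\lambda_s\|$, and each further coordinate is standard normal given the preceding ones. The projection onto $V_N+\Re\lambda_s$ thus has mean squared length at most $C+N$. By Markov's inequality,

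$$\operatorname{Prob}(\mathcal E^c)\le(C+N)2^{-N}.\tag{17}$$

Suppose that $\mathcal E$ holds and $T\le N$. Let $1\le k<T$, $t=s_{v^k}$ and $i\in\{k-1,k\}$. The numerators of $z_i(s)$ and $z_i(t)$ differ by at most $C2^{N/2}|s-t|$. From (16) and $|z_i(s)|\le2^{N/2}$ we obtain

$$|z_i(s)-z_i(t)|\le C2^{-3N/2},\qquad|\ln\ell_i(s)-\ln\ell_i(t)|\le C2^{-N}.$$

For large $N$, it follows that

$$\prod_{1\le k<T}H_k(s)\le2\prod_{1\le k<T}H_k(s_{v^k}).\tag{18}$$

*Step 5. Counting.* For a code $\chi$ of length $m$, let

$$p_\chi(y_1,\dots,y_{m-1})=\prod_{1\le k<m}H_k(s_{v^k}),$$

where the $v^k$ are now the reconstructed nodes. The $k$th factor is taken to be zero if the reconstruction of $v^k$ fails or if $v^k$ is exposed at time $k$. Since $v^k$ depends only on $\chi$ and $y_1,\dots,y_{k-1}$, successive integration gives $\int p_\chi\le1$.

Given $w$, the event $\{T=m\}\cap\mathcal E$ is determined by $y_1,\dots,y_{m-1}$. On this event their density is the left side of (18). Therefore

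$$\operatorname{Prob}(T\le N,\ \mathcal E\mid w)\le2\sum_\chi\int\mathbf 1\{\text{the last node reconstructed from }\chi,y\text{ is }w^*\}\,p_\chi(y)\,dy.$$

For fixed $\chi$ and $y$, the indicator equals one for at most one value of $w^*$. Averaging over $w$ and using (15) gives

$$\operatorname{Prob}(T\le N,\ \mathcal E)\le2N2^{9N}2^{-11N}.$$

By (13) and (17), the event $|\hat x_1-s|\le r_{12N+1}$ has probability at most $CN2^{-N}$. This bound is uniform in $o$ and in the seed.

Finally, replace $N$ by $N+1$ to account for the appended query. Since $144\ln8<300$, we have $r_{12N+13}\ge\exp(-300N^2)$ for large $N$. Enlarging $C$ covers the remaining $N$. ∎

The distribution $\mathbb P$ does not depend on $N$. The Borel-Cantelli lemma and Fubini's theorem therefore give a statement about individual problems.

**Corollary 1** *Suppose that a deterministic or randomized method produces a point $x^N$ after $N$ queries, for every $N$. For $\mathbb P$-almost every $\pi$, its run on SLCP$(\pi)$ satisfies, with probability one,*

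$$\|x^N-x^*\|>\exp(-300N^2)\quad\text{for all sufficiently large }N.$$

*In particular, no method with a bounded number of queries per iteration has R-order greater than one on all the problems (4).*

## 3 The Sharpness of the Lower Bounds

We now give methods for all problems satisfying (A1) and (A2). Constants may depend on $n$, $\Lambda$ and $\mu$. We write $G=G_{\rm FB}$.

Let $M_i$ be the $i$th row of $M$, and put $c_i=(1+\|M_i\|^2)^{1/2}$. Then $(x_i,F_i(x,\omega))^T=c_i(A^ix+b^i)$, where $A^i\in\Re^{2\times n}$ and $\|A^i\|_F=1$. Define a measure $\nu$ on such pairs $\sigma=(A,b)$ by $\int f\,d\nu=E\sum_ic_i^2f(A^i,b^i)$. By homogeneity and (A1),

$$G(x)=\int\psi(Ax+b)\,d\nu,\qquad\int(1+\|b\|^2)\,d\nu\le n+\Lambda.$$

The $\nu$-integral of any bounded Borel function costs one query, and so does each component of $\nabla G(x)$.

The gradient $\nabla G$ has Lipschitz constant at most $C$, and $\|\nabla G(0)\|\le C$. By (A2), for a suitable constant $c$, the projected gradient map $P(x)=(x-c\nabla G(x))_+$ is a contraction of $\Re^n_+$ with a constant factor $\theta<1$. Its fixed point is $x^*$. Hence $R(x):=\|x-P(x)\|/(1-\theta)$ satisfies

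$$\|x-x^*\|\le R(x)\le C\|x-x^*\|\quad(x\ge0),\qquad R(0)\le C.\tag{19}$$

In particular, a fixed number of applications of $P$ reduces $R$ by any prescribed constant factor.

For $x\ge0$, define $V(x)=\int A^T\nabla^2\psi(z_\sigma(x))A\,d\nu$. Here $z_\sigma(x)=Ax+b$ if this vector is nonzero, and $z_\sigma(x)=A\mathbf 1$ otherwise, where $\mathbf 1=(1,\dots,1)^T$. In the interior of $\Re^n_+$ the first component of $Ax+b$ is positive, so $G$ is twice continuously differentiable there. By dominated convergence,

$$V(x)=\lim_{s\downarrow0}\nabla^2G(x+s\mathbf 1).$$

Thus $V(x)$ is a generalized Hessian of $G$, and $V(x)\succeq\mu I$. The SQP step is

$$S(x)=\operatorname*{argmin}_{y\ge0}\Big\{\nabla G(x)^T(y-x)+\tfrac12(y-x)^TV(x)(y-x)\Big\}.$$

It costs at most $n+n^2$ queries.

**Lemma 2** *Suppose that (A1) and (A2) hold, and let $t(\sigma)=\|Ax^*+b\|$. For every $x\ge0$,*

$$R(S(x))\le C\int\min\Big\{t(\sigma),\frac{\|A(x-x^*)\|^2}{t(\sigma)}\Big\}\,d\nu,\tag{20}$$

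*where the integrand is zero if $t(\sigma)=0$.*

**Proof.** Adding the variational inequalities for $S(x)$ and $x^*$ gives

$$\mu\|S(x)-x^*\|\le\|\nabla G(x^*)-\nabla G(x)-V(x)(x^*-x)\|.\tag{21}$$

Put $z=Ax^*+b$, $z'=Ax+b$ and $H=\nabla^2\psi(z_\sigma(x))$. By (3), $\nabla\psi(z')=Hz'$. Hence

$$\nabla\psi(z)-\nabla\psi(z')-H(z-z')=\nabla\psi(z)-Hz,$$

and this vector has norm at most $C\|z\|$. If $\|z-z'\|<\|z\|/2$, Taylor's formula and (3) also bound its norm by $C\|z-z'\|^2/\|z\|$. If $\|z-z'\|\ge\|z\|/2>0$, the second bound follows from the first. Integration, (19) and (21) prove (20). ∎

The *safeguarded SQP method* starts from $x^0=0$. At $x^k$ it computes $S(x^k)$, and it also applies $P$ to $x^k$ a fixed number of times, enough to halve $R$. Of the two resulting points, it takes as $x^{k+1}$ one with the smaller value of $R$. The following argument is similar in spirit to Radzik's analysis of Newton's method for a scalar convex equation [15].

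**Theorem 3** *Suppose that (A1) and (A2) hold. The safeguarded SQP method uses at most $C$ queries per iteration, and*

$$\|x^k-x^*\|\le(C/k)^k\qquad\text{for all }k\ge1.$$

**Proof.** Let $R_j=R(x^j)$. We may assume that $R_0,\dots,R_k$ are positive. Since $R_{j+1}\le R_j/2$, we have $\sum_{j<k}\min\{t/R_j,R_j/t\}\le4$ for every $t>0$. By (19) and (20),

$$\sum_{j<k}\frac{R_{j+1}}{R_j}\le C\int\sum_{j<k}\min\Big\{\frac{t(\sigma)}{R_j},\frac{R_j}{t(\sigma)}\Big\}\,d\nu\le C.$$

The inequality between arithmetic and geometric means gives $R_k\le R_0(C/k)^k$. Now use (19). ∎

A randomized method can use queries to sample, to high accuracy, the pairs $(A,b)$ for which $Ax^*+b$ is small. The next lemma combines Proposition 1 with the precision sampling idea of [1].

**Lemma 3** *There is a randomized procedure that makes $O(\ln\ln Q)$ adaptive linear measurements of a probability vector $(p_1,\dots,p_Q)$ and returns each index $j$ with probability at least $p_j/(16C_0)$.*

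**Proof.** Let $U_i$ be independent and uniform on $(0,1)$. Apply Proposition 1 to $z_i=p_i/U_i$. A linear measurement of $z$ is a linear measurement of $(p_i)$.

Fix $j$. We have $\sum_i\operatorname{Prob}(z_i>4)\le1/4$ and $E\sum_iz_i^2\mathbf 1\{z_i\le4\}\le4$. Hence $\sum_{i\ne j}z_i^2\le16$ with probability at least $1/2$. Independently, $z_j\ge4C_0$ with probability $p_j/(4C_0)$. If both events occur, $j$ is returned with probability at least $1/2$. ∎

The method below discards pairs in stages. It borrows from pruning and sampling methods for linear programming in fixed dimension [5, 11], and from sampling by leverage scores [17].

**Theorem 4** *For every sufficiently small $\varepsilon=e^{-L}$, there is a randomized method with at most $C\sqrt{L\ln L}$ queries such that, on every problem satisfying (A1) and (A2), its output obeys $\|\hat x-x^*\|\le\varepsilon$ with probability at least $1/2$.*

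**Proof.** Let $C_1\ge1$ be the constant in (25) below. Put

$$m=16n^2,\quad l=\lceil\log_2(L+1)\rceil,\quad k=\sqrt{L/l},\quad K=eC_1,\quad\tau=e^{-k}/C_1.$$

The method maintains a point $x\ge0$ and a Borel set $\mathcal N$ of pairs. Initially $x=0$ and $\mathcal N$ contains all pairs. It stops if $r:=R(x)\le\varepsilon$. Otherwise it performs the following stage.

1. Remove from $\mathcal N$ all pairs with $\|Ax+b\|>(K+1)r$.

2. Compute $W=\int_{\mathcal N}A^TA\,d\nu$. Put $B=W+\tau^2I$, $\ell(\sigma)=\operatorname{tr}(AB^{-1}A^T)$ and $\bar\ell=\operatorname{tr}(B^{-1}W)\le n$. If $\bar\ell\le1/2$, go to step 3. Otherwise, let $\nu'$ be the probability measure on $\mathcal N$ with density $\ell/\bar\ell$ relative to $\nu$. Partition the bounded set $\mathcal N$ into at most $(C/\varepsilon)^C$ Borel cells of diameter at most $\varepsilon^2$. Apply Lemma 3 independently $m$ times to the vector of their $\nu'$-masses. Choose a pair $(\tilde A_j,\tilde b_j)$ in the $j$th returned cell.

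3. Put $y=x$ and repeat the following $2l$ times. Let $y'$ minimize $\max_j\|\tilde A_jy'+\tilde b_j\|$ subject to $y'\ge0$ and $\|y'-y\|\le R(y)$. If no cells were drawn, take $y'=y$. Replace $y$ by $S(y')$ if this decreases $R$.

4. Apply $P$ to $y$ a fixed number of times, enough to divide $R$ by $2C_1(K+2)$. The result is the new $x$.

A stage costs $O(l)$ queries. The value $r$ never increases. By (19), after step 1 we therefore have

$$t(\sigma)\ge Kr\ \text{ outside }\mathcal N,\qquad t(\sigma)\le(K+2)r\ \text{ on }\mathcal N.\tag{22}$$

If $\bar\ell>1/2$, call the stage *good* if the returned cells contain pairs $\sigma_j=(A_j,b_j)$ such that, with $\bar t=\max_jt(\sigma_j)$,

$$u^TWu\le2n(n+\Lambda+1)\max_j\|A_ju\|^2+\tau^2\|u\|^2\quad\text{for all }u,\tag{23}$$

$$\nu'\{\sigma:t(\sigma)\ge\bar t\}\ge1/(4m).\tag{24}$$

If $\bar\ell\le1/2$, then $W\preceq B/2$, so that $W\preceq\tau^2I$. In this case we always call the stage good and put $\bar t=0$.

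We first show that a stage is good with probability at least $c$, whatever happened before. Suppose that $\bar\ell>1/2$, and let $\sigma_1,\dots,\sigma_m$ be independent with law $\nu'$. The matrices

$$Y_j=\frac{\bar\ell}{\ell(\sigma_j)}B^{-1/2}A_j^TA_jB^{-1/2}$$

are positive semidefinite, have trace at most $n$, and have mean $B^{-1/2}WB^{-1/2}$. The mean squared Frobenius error of their average is at most $n^2/m=1/16$. With probability at least $3/4$, we thus have

$$W\preceq\frac{\bar\ell}{m}\sum_j\frac{A_j^TA_j}{\ell(\sigma_j)}+\frac12B.$$

This implies (23), because $\ell\ge1/\|B\|\ge1/(n+\Lambda+1)$.

For each $j$, the event $\nu'\{t\ge t(\sigma_j)\}<1/(4m)$ has probability at most $1/(4m)$. So (23) and (24) hold together with probability at least $1/2$. By Lemma 3, step 2 returns each tuple of cells with at least $(16C_0)^{-m}$ times its probability under independent sampling from $\nu'$. The stage is therefore good with probability at least $(16C_0)^{-m}/2$.

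Next consider a repetition in step 3 of a good stage, and put $u=y'-x^*$. Then $\|u\|\le2R(y)$, and both $\|x^*\|$ and $\|y'\|$ are at most $3R(0)$. If cells were drawn, $x^*$ is feasible for the problem defining $y'$, and hence

$$\max_j\|A_ju\|\le2\bar t+C\varepsilon^2.$$

Apply (20) at $y'$. By (22), the integral outside $\mathcal N$ is at most $CR(y)^2/(Kr)$. On $\mathcal N$ the integrand is at most $\|Au\|$, so that part is at most $C(u^TWu)^{1/2}$. Using (23), or $W\preceq\tau^2I$, we obtain

$$R(S(y'))\le C_1\max\Big\{\frac{R(y)^2}{Kr},\ \tau R(y),\ \bar t,\ \varepsilon^2\Big\}.\tag{25}$$

The constant $C_1$ does not depend on $K$ or on $\tau\le1$, so the choice of parameters is not circular.

Suppose that $R(y)>C_1\max\{\bar t,\varepsilon^2\}$ at the end of step 3. By (25), each repetition then replaces $\varrho=R(y)/r$ by at most $\varrho\max\{\varrho/e,e^{-k}\}$. After $l$ repetitions, $\varrho\le\max\{e^{1-2^l},e^{-k}\}=e^{-k}$. After $l$ more, $\varrho\le e^{-kl}$. In every case, the value $r^+$ at the end of a good stage therefore satisfies

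$$r^+\le\max\Big\{\varepsilon,\ e^{-kl}r,\ \frac{\bar t}{2(K+2)}\Big\}.$$

If $r^+\le\varepsilon$, the method stops. The case $r^+\le e^{-kl}r$ can occur at most $CL/(kl)=Ck$ times before it stops.

In the remaining case, $\bar t>0$. By (22), step 1 of the next stage removes every pair with $t(\sigma)\ge\bar t$. Let $B^+$ be the next matrix $B$. Concavity of $\ln\det$ and (24) give

$$\ln\det B^+-\ln\det B\le\operatorname{tr}\big(B^{-1}(B^+-B)\big)\le-\bar\ell\,\nu'\{t\ge\bar t\}\le-\frac1{8m}.$$

The quantity $\ln\det B$ never increases, and it stays between $2n\ln\tau$ and $n\ln(n+\Lambda+1)$. So this case also occurs at most $Ck$ times.

The method thus stops after at most $Ck$ good stages, and its expected number of stages is at most $C'k$ for a constant $C'$. Terminate it after $\lceil2C'k\rceil$ stages in any case. By Markov's inequality and (19), it succeeds with probability at least $1/2$. It uses $O(kl)=O(\sqrt{L\ln L})$ queries. ∎

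Let $N_{\rm det}(\varepsilon)$ be the least number of queries with which a deterministic method attains error at most $\varepsilon$ on all problems satisfying (A1) and (A2). Define $N_{\rm ran}(\varepsilon)$ in the same way for randomized methods with success probability at least $1/2$. Theorems 1–4 give the following corollary.

**Corollary 2** *Fix $n\ge2$, $\Lambda\ge n+2$ and $0<\mu\le1/2$. As $L=\ln(1/\varepsilon)\to\infty$,*

$$(1-o(1))\frac L{\ln L}\le N_{\rm det}(\varepsilon)\le C\frac L{\ln L},\qquad c\sqrt L\le N_{\rm ran}(\varepsilon)\le C\sqrt{L\ln L}.$$

**Remark 2.** (i) For $\mathbb P$-almost every $\pi$, the gradient of $G_{\rm FB}$ for SLCP$(\pi)$ is not semismooth of any order $\alpha>0$ at $x^*$. Otherwise the right side of (21) would be $O(\|x-x^*\|^{1+\alpha})$. The safeguarded SQP method would then have order $1+\alpha$, contrary to Corollary 1. Thus no positive order can be added to [10, Corollary 1], even when $M$ is fixed and positive definite and $q$ is bounded.

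(ii) The two randomized bounds differ by a factor of order $\sqrt{\ln\ln(1/\varepsilon)}$, which we have not removed. The method of Theorem 4 uses highly oscillatory integrands, and its constant grows rapidly with $n$. It is not intended for practical use. Its role is to show that the exponent $1/2$ in the lower bound is the correct one.
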